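# Optimal Stein Neural Samplers Drop Modes: A Sharp Lipschitz Threshold for Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein neural samplers fit a generator to an un-normalized density by minimizing a kernelized Stein discrepancy (KSD) or the Fisher divergence. We determine what the best Lipschitz generator looks like when the target has distant modes. The target is a mixture of unit-covariance Gaussians in a fixed dimension $d$, with fixed weights and means $Ra_1,\dots,Ra_K$, and $R\to\infty$. We minimize the inverse multiquadric KSD or the Fisher divergence over all $L$-Lipschitz maps of Gaussian noise of dimension at least $d+1$. Link two means when their distance is at most $\sqrt{8\log L}$. Away from the finitely many scales at which these links change, every minimizer asymptotically reproduces one linked cluster and nothing else. This cluster is a most isolated one, whatever its weight. The threshold for recovering all modes is therefore $\log L\sim D^2/8$, where $D$ is the longest edge in a minimum spanning tree of the means. Minimizing the Kullback-Leibler divergence over the same class recovers them as soon as $L\gg R^3$.

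## 1 Introduction

Bayesian computation often requires samples from a density that is known only up to a constant, and densities with several distant modes are among the hardest. Hu et al. (2018) proposed training a generator network for this task with a Stein discrepancy, which needs only the score of the target. They introduced two samplers, KSD-NS and Fisher-NS, and argued that their objectives are preferable to the Kullback-Leibler (KL) divergence. In their experiments, both samplers cover a ring of eight Gaussians on which other methods lose modes. Their guarantee for KSD-NS says that, under norm constraints on the weights, the mini-batch minimizer is almost as good as the population minimizer $\theta^*$.

Any improvement of this guarantee, or of the optimizer, is limited by the quality of $\theta^*$ itself. We show that the population minimizer can be almost entirely wrong, even when the class contains generators that are very close to the target. A generator with Lipschitz constant $L$ that visits two modes must leave mass of order $1/L$ between them, and a Stein discrepancy detects this mass. A generator that ignores a mode pays only an exponentially small price.

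Our contributions are the following.

- For any target with a deep well, in the sense of (3), a Lipschitz generator with small loss gives that well **almost all or almost none** of its mass, unless $L$ is exponentially large. The bound is non-asymptotic and covers the Gaussian kernel, the inverse multiquadric (IMQ) kernel and the Fisher divergence.
- For separated Gaussian mixtures and Gaussian noise, we identify the **global minimizers** of the IMQ KSD and of the Fisher divergence at all but finitely many exponential scales of $L$. We also find the exact exponent of the optimal loss.
- For these mixtures, the two objectives need an **exponentially larger** Lipschitz constant than the KL divergence. Enlarging the generator class can also turn a nearly correct optimum into a nearly useless one.

Section 2 fixes notation. Sections 3 and 4 state the results, Section 5 compares them with earlier work, and Section 6 gives examples, including the ring of eight Gaussians. Proofs are in the supplementary material.

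## 2 Background

**Stein operator.** Let $q$ be a positive smooth density on $\mathbb R^d$ whose score $S_q=\nabla\log q$ grows at most linearly. For a vector field $f$, put $\mathcal A_qf=S_q^\top f+\operatorname{div}f$. All distributions $p$ below have finite second moments.

**Kernelized Stein discrepancy.** Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$. The loss of KSD-NS is (Liu et al., 2016)
$$\mathrm{KSD}(p,q)=\sup_{\|f\|_{\mathcal H^d}\le1}(\mathbb E_p\mathcal A_qf)^2 .$$
It equals $\mathbb E_{x,x'\sim p}\,u_q(x,x')$, where the Stein kernel $u_q$ depends linearly on $k$. We use the Gaussian kernel $k_t(x,y)=e^{-t\|x-y\|^2}$ and the IMQ kernel $(\sigma^2+\|x-y\|^2)^\beta$, with fixed $t,\sigma>0$ and $\beta\in(-1,0)$. When $q$ is a finite Gaussian mixture with common covariance, convergence of the IMQ KSD to zero implies weak convergence to $q$ (Gorham and Mackey, 2017).

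**Fisher divergence.** With an ideal discriminator, the loss of Fisher-NS is a constant multiple of
$$\mathrm F(p\|q)=\sup_f\mathbb E_p\big[2\mathcal A_qf-\|f\|^2\big],$$
where $f$ ranges over smooth bounded fields with bounded first derivatives. Rescaling $f$ gives
$$(\mathbb E_p\mathcal A_qf)^2\le \mathrm F(p\|q)\,\mathbb E_p\|f\|^2 \tag{1}$$
whenever $\mathrm F(p\|q)$ is finite. If $p$ is a mixture of unit-covariance Gaussians with bounded means, integration by parts gives $\mathbb E_p\mathcal A_qf=\mathbb E_p(S_q-S_p)^\top f$, and so
$$\mathrm F(p\|q)\le\mathbb E_p\|S_q-S_p\|^2,\qquad \sqrt{\mathrm{KSD}(p,q)}\le\sqrt{k(0,0)}\;\mathbb E_p\|S_q-S_p\|. \tag{2}$$

**Capacity of the generator.** Let $\mathcal P_L$ be the set of laws of $G(z)$, where $z\sim\mathcal N(0,I_{d_0})$ and $G:\mathbb R^{d_0}\to\mathbb R^d$ is $L$-Lipschitz. A network with 1-Lipschitz activations is $L$-Lipschitz if the product of the Frobenius norms of its weight matrices is at most $L$. This is the product that enters the mini-batch bound of Hu et al. Their bound assumes bounded noise, while their mixture experiments use Gaussian noise, as we do.

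We write TV for total variation distance and $d_{\rm BL}(p,p')=\sup|\int h\,dp-\int h\,dp'|$, the supremum being over 1-Lipschitz $h$ with $|h|\le1$.

## 3 All-or-nothing bound

Fix $m,B>0$. We say that $q$ has a *well of radius $\rho$ at $\mu$* if
$$(x-\mu)^\top S_q(x)\le1-m\|x-\mu\|^2\ \text{ for }\|x-\mu\|\le\rho,\qquad \|S_q(x)\|\le B(\rho+\|x-\mu\|)\ \text{ for all }x. \tag{3}$$

**Theorem 1.** *Let $k$ be Gaussian or IMQ, and assume (3). There are $c,C>0$, depending only on $d,m,B,k$, with the following property. For every $d_0$, every $L\ge1$ and every $p\in\mathcal P_L$, the mass $w=p\{\|x-\mu\|\le\rho/2\}$ satisfies*
$$\min(w,1-w)\le CL\Big(\min\big\{\rho^{d/2-1}\sqrt{\mathrm{KSD}(p,q)},\ \rho^{-2}\,\mathrm F(p\|q)\big\}+e^{-c\rho^2}\Big).$$

**Remark.** The true mass of the well does not appear in the bound. If $\rho\to\infty$ and $L\le e^{c\rho^2/2}$, then $\mathrm{KSD}=o(L^{-2}\rho^{2-d})$ forces $\min(w,1-w)\to0$. When the true mass is $1/2$, a small loss thus certifies that the sampler is wrong. The theorem also applies to uniform noise on the unit cube, which is a 1-Lipschitz image of Gaussian noise.

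## 4 Optimal samplers for Gaussian mixtures

### 4.1 Setting

Fix $K\ge2$ distinct points $a_1,\dots,a_K\in\mathbb R^d$ and weights $\pi_i>0$ that sum to one. Let
$$q=\sum_{i=1}^K\pi_i\gamma_i,\qquad\gamma_i=\mathcal N(\mu_i,I_d),\qquad\mu_i=Ra_i, \tag{4}$$
and let $R\to\infty$. For $J\subset\{1,\dots,K\}$, put $\pi(J)=\sum_{i\in J}\pi_i$ and $q_J=\sum_{i\in J}\pi_i\gamma_i/\pi(J)$. We treat both samplers together by writing
$$\mathcal E(p)=\sqrt{\mathrm{KSD}(p,q)}\ \text{ with an IMQ kernel},\qquad\text{or}\qquad\mathcal E(p)=\mathrm F(p\|q).$$
Constants $c,C>0$ may depend on all fixed quantities, but not on $R$.

For $\ell\ge0$, link $i$ and $j$ when $\|a_i-a_j\|\le\ell$. The connected components are the *$\ell$-clusters*. Let $\ell_*$ be the least $\ell$ for which there is only one cluster. It is the length of the longest edge in a minimum spanning tree. For $\ell<\ell_*$, define the *isolation* of a cluster and its largest value by
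$$\Delta(J)=\min_{i\in J,\ j\notin J}\|a_i-a_j\|>\ell,\qquad\Delta_\ell=\max\{\Delta(J):J\text{ is an }\ell\text{-cluster}\}.$$

### 4.2 Approximate and exact generators

**Theorem 2.** *Let $q$ be as in (4) and let $d_0\ge d+1$.*

*(a) For $R\ge1$ and $\tau\in(0,1)$, some $p\in\mathcal P_{CR/\tau}$ satisfies $\mathrm{TV}(p,q)\le\tau$, $\mathrm{KL}(p\|q)\le CR^2\tau$ and $\mathcal E(p)\le CR^2\tau$. Here $C$ does not depend on $\tau$.*

*(b) $\inf\{L:q\in\mathcal P_L\}=\exp\big((\ell_*^2/8+o(1))R^2\big)$.*

By part (a) and Pinsker's inequality, minimizers of $\mathrm{KL}(p\|q)$ over $\mathcal P_L$ have vanishing total variation error once $L/R^3\to\infty$. Part (a) also shows that the power of $L$ in Theorem 1 cannot be lowered.

### 4.3 Global minimizers

Our main result shows that the Stein objectives do not recover the target until the exponential scale at which it can be generated exactly.

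**Theorem 3.** *Let $q$ be as in (4), let $d_0\ge d+1$, and let $L=L_R\ge1$ satisfy $R^{-2}\log L\to\ell^2/8$ for some $\ell\ge0$.*

*(a) If $\ell>\ell_*$, then for large $R$ the unique minimizer of $\mathcal E$ over $\mathcal P_L$ is $q$.*

*(b) If $\ell<\ell_*$ and $\ell\ne\|a_i-a_j\|$ for all $i\ne j$, then*
$$\inf_{p\in\mathcal P_L}\mathcal E(p)=\exp\big(-(\Delta_\ell^2/8+o(1))R^2\big).$$
*Moreover, if $p_R\in\mathcal P_L$ attains this infimum up to a factor $e^{o(R^2)}$, then there are $\ell$-clusters $J_R$ with*
$$\Delta(J_R)=\Delta_\ell\qquad\text{and}\qquad d_{\rm BL}(p_R,q_{J_R})\to0 .$$

The optimal sampler therefore has the correct relative weights inside one cluster and omits all other clusters. The weights can influence the choice of cluster only by breaking ties in isolation.

Below the first linking scale, the conclusion also holds for finite networks.

**Corollary 4.** *In Theorem 3, let $\ell<\min_{i\ne j}\|a_i-a_j\|$. Consider any family of $L$-Lipschitz generators that contains the $K$ maps $z\mapsto\mu_i+(z_1,\dots,z_d)$. If $p_R$ minimizes $\mathcal E$ over this family up to a factor $e^{o(R^2)}$, then $d_{\rm BL}(p_R,\gamma_{i_R})\to0$, where $a_{i_R}$ is a point whose nearest neighbour is farthest away.*

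**Remark.** The corollary covers ReLU networks with free biases, hidden widths at least $2d$, and Frobenius norm bounds $M_j\ge\sqrt{2d}$ whose product is at most $L$. They contain the required maps because $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$. Additional width does not prevent the collapse.

The main difficulty in Theorem 3 concerns the KSD. Between two modes, the score changes by order $R$ across a layer of width $1/R$, and the relative weight of the modes is decided there. A Gaussian test function of width $o(1/R)$ has too large an IMQ norm to be useful. We use a test function of width $R^{-7/4}$ whose norm is only $e^{O(R^{7/4})}$. It converts a small KSD into a pointwise differential inequality for a smoothed version of $p$.

## 5 Related work

The insensitivity of score-based losses to distant components and their weights is well known (Wenliang and Kanagawa, 2020; Zhang et al., 2022). Bénard et al. (2023) studied its effect on Stein thinning, and our Lemma S4 is a form of the same observation. It says that some wrong distributions have small loss. Theorem 3 shows that under a Lipschitz constraint they have smaller loss than every accurate distribution in the class, and it identifies which of them is optimal.

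Tanielian et al. (2020) and Salmona et al. (2022) used Gaussian isoperimetry to show that Lipschitz generators leave mass between modes. Our Lemma S1 is their argument. Tam et al. (2026) give related lower bounds on generator gradients. These works limit what a generator can represent. Our result concerns the exponentially wide range of $L$ in which accurate generators exist but the objective rejects them.

Korba et al. (2021) found spurious stationary points of KSD descent, which are failures of optimization. Fisher et al. (2021) proved consistency of KSD minimization over sufficiently rich classes of transport maps. Theorem 3 quantifies how rich a Lipschitz class must be for the targets (4). KL-based training of implicit samplers is developed by Luo et al. (2023).

Mikulincer and Shenfeld (2023) constructed Lipschitz maps from a Gaussian to a Gaussian mixture, with a constant exponential in the squared diameter of the means. For finite mixtures, and with one extra noise coordinate, Theorem 2(b) replaces the diameter by the longest spanning tree edge and gives the sharp exponent. Our clusters resemble the cycles in the metastability theory of Freidlin and Wentzell (2012), with the Lipschitz constant in the role of time.

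## 6 Examples

**A negligible mode is selected.** Take $d=1$ and $(a_i)=(0,1,3)$, and give the last component an arbitrarily small fixed weight. With $L=R^4$, KL minimizers have vanishing error. The minimizers of both Stein objectives asymptotically output only the last component.

**More capacity makes the optimum worse.** Take $(a_i)=(0,1,4,6,7)$, with weight $1-4\varepsilon$ at $4$ and $\varepsilon$ elsewhere. For $\ell<1$, the most isolated cluster is the point $4$, and the optimal sampler misses only mass $4\varepsilon$. For $1<\ell<2$, the most isolated cluster is the pair $\{0,1\}$, and the optimal sampler misses mass $1-2\varepsilon$. For $\ell>3$, it is exact.

**The ring of eight Gaussians.** The effect is already present, with explicit constants, on the benchmark of Hu et al.

**Proposition 5.** *Let $q$ be the equal mixture of eight unit-covariance Gaussians spaced evenly on a circle of radius 15 in $\mathbb R^2$, and let $d_0\ge3$. Some $p\in\mathcal P_{1000}$ has $\mathrm{TV}(p,q)\le0.033$. However, every $p\in\mathcal P_{1000}$ whose Fisher divergence is no larger than that of a single component puts more than 99% of its mass in one sector of target probability $1/8$.*

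This is consistent with the reported experiments. It implies that a trained Fisher-NS covering the eight modes either has Lipschitz constant above 1000 with respect to standardized noise, or has a larger population loss than a single Gaussian component.

## 7 Conclusion

For separated Gaussian mixtures, better optimization and sharper mini-batch bounds cannot make a Lipschitz-constrained Stein neural sampler reliable below an exponential threshold, because the population optimum itself drops modes. We found this threshold, and the surviving modes, for the IMQ KSD and the Fisher divergence. We have not determined the sharp threshold for the Gaussian kernel, the behaviour at the linking scales, or how ties in isolation are broken.

## References

- Bénard, C., Staber, B. and Da Veiga, S. (2023). Kernel Stein discrepancy thinning: a theoretical perspective of pathologies and a practical fix with regularization. arXiv:2301.13528.
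- Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Fisher, M., Nolan, T., Graham, M., Prangle, D. and Oates, C. (2021). Measure transport with kernel Stein discrepancy. arXiv:2010.11779.
- Freidlin, M. and Wentzell, A. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. arXiv:1703.01717.
- Hu, T., Chen, Z., Sun, H., Bai, J., Ye, M. and Cheng, G. (2018). Stein neural sampler. arXiv:1810.03545.
- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- Korba, A., Aubin-Frankowski, P.-C., Majewski, S. and Ablin, P. (2021). Kernel Stein discrepancy descent. arXiv:2105.09994.
- Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.
- Luo, W., Zhang, B. and Zhang, Z. (2023). Entropy-based training methods for scalable neural implicit sampler. arXiv:2306.04952.
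- Mikulincer, D. and Shenfeld, Y. (2023). On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*.
- Salmona, A., De Bortoli, V., Delon, J. and Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? arXiv:2206.14476.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
- Tam, E., Liu, Q., Engelhardt, B. and Bai, R. (2026). Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.
- Tanielian, U., Issenhuth, T., Dohmatob, E. and Mary, J. (2020). Learning disconnected manifolds: a no GAN's land. *ICML*.
- Wenliang, L. K. and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.
- Zhang, M., Key, O., Hayes, P., Barber, D., Paige, B. and Briol, F.-X. (2022). Towards healing the blindness of score matching. arXiv:2209.07396.

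# Supplementary Materials

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and use two standard facts about kernels.

**Gaussian kernel.** The RKHS $\mathcal H_t$ of $k_t$ has the orthonormal basis $\sqrt{(2t)^{|n|}/n!}\,x^ne^{-t\|x\|^2}$, $n\in\mathbb N^d$ (Steinwart et al., 2006). Hence a homogeneous polynomial $Q$ of degree $j$ satisfies
$$\|Qe^{-t\|\cdot\|^2}\|_{\mathcal H_t}^2=(2t)^{-j}\,Q(\partial)Q. \tag{5}$$

**IMQ kernel.** We have $k=\int_0^\infty k_t\,\nu(t)\,dt$ with $\nu(t)=t^{-\beta-1}e^{-\sigma^2t}/\Gamma(-\beta)$. Its spectral density is $\hat k(\zeta)=\int(\pi/t)^{d/2}e^{-\|\zeta\|^2/4t}\nu(t)\,dt$. Keeping only $t\in[1+\|\zeta\|,2+\|\zeta\|]$ gives $\hat k(\zeta)\ge ce^{-C\|\zeta\|}$. Thus
$$\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/\hat k\le C\int|\hat g(\zeta)|^2e^{C\|\zeta\|}d\zeta . \tag{6}$$
In particular, $\|g\|_{\mathcal H}\le C\|g\|_{\mathcal H_1}$.

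## S.1 Proof of Theorem 1

**Lemma S1.** *Let $p\in\mathcal P_L$, let $h$ be 1-Lipschitz, and let $\{h\le r\}\subset U\subset\{h<r+1\}$. Then*
$$\min\big(p(U),1-p(U)\big)\le\big(1+\sqrt{\pi/2}\,L\big)\,p\{r<h<r+1\}.$$

*Proof.* Put $a=p\{h\le r\}$ and $b=p\{h<r+1\}$. The left side is at most $\min(a,1-b)+b-a$, so we may assume $a>0$ and $b<1$. The set $\{h\circ G<r+1\}$ contains the open $1/L$-neighbourhood of $\{h\circ G\le r\}$. The Gaussian isoperimetric inequality (Borell, 1975) therefore gives $\Phi^{-1}(b)-\Phi^{-1}(a)\ge1/L$. By concavity, $\phi(\Phi^{-1}(u))\ge\sqrt{2/\pi}\min(u,1-u)$. Integrating the reciprocal over $[a,b]$ gives $1/L\le\sqrt{\pi/2}\,(b-a)/\min(a,1-b)$. ∎

*Proof of Theorem 1.* Take $\mu=0$. We may assume that $\rho$ is large, by enlarging $C$. Let $t$ be the parameter of the Gaussian kernel, or $t=1$ for the IMQ kernel. Put $N=\lfloor t\rho^2/4\rfloor$ and $u=t\|x\|^2/N$, and define
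$$\psi(x)=u^Ne^{-N(u-1)}\le1,\qquad f(x)=-\psi(x)\,x .$$
Then
$$W:=\mathcal A_qf-\tfrac m2\|f\|^2=\psi\cdot\Big(-x^\top S_q-d+2N(u-1)-\tfrac m2\psi\|x\|^2\Big).$$

Choose $u_0\in(0,1)$ with $mu_0/(2t)>2(1-u_0)$. If $u\ge u_0$ and $\|x\|\le\rho$, then by (3) the bracket is at least
$$N\big(mu_0/(2t)-2(1-u_0)\big)-d-1\ge c\rho^2 .$$
This region contains the shell $\Sigma=\{\rho/2<\|x\|<\rho/2+1\}$. On $\Sigma$ we have $|u-1|\le C/\rho$, and so $\psi\ge c$.

Outside this region, $u<u_0$ or $u\ge4$, so that $u-1-\log u\ge c(1+u)$. There, (3) gives $|W|\le C\rho^2(1+u)e^{-cN(1+u)}\le Ce^{-c\rho^2}$. Altogether,
$$c\rho^2p(\Sigma)\le\mathbb E_pW+Ce^{-c\rho^2}.$$

Using $mf$ in the definition of $\mathrm F$ gives $\mathbb E_pW\le\mathrm F(p\|q)/(2m)$. We also have $\mathbb E_pW\le\|f\|_{\mathcal H^d}\sqrt{\mathrm{KSD}(p,q)}$. To compute the norm, note that
$$\Delta^N\operatorname{div}\big(x\|x\|^{2N}\big)=(2N+d)\,4^NN!\,\frac{\Gamma(N+d/2)}{\Gamma(d/2)},$$
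where $\Delta$ here denotes the Laplacian. By (5) and Stirling's formula,
$$\|f\|_{\mathcal H_t^d}^2=\frac{2N+d}{2t}\Big(\frac eN\Big)^{2N}N!\,\frac{\Gamma(N+d/2)}{\Gamma(d/2)}\le C\rho^{d+2}.$$
Lemma S1 with $h(x)=\|x\|$ and $r=\rho/2$ completes the proof. ∎

## S.2 Proof of Theorem 2

We first construct a switch between two Gaussians that produces their equal mixture exactly.

**Lemma S2.** *For $D\ge2$ there is a $Ce^{D^2/8}$-Lipschitz map $X:[-D,D]\times\mathbb R\to\mathbb R$ with $X(-D,y)=y$ and $X(D,y)=y+D$ that has the following property. If $V$ is uniform on $[-D,D]$ and $Y\sim\mathcal N(0,1)$ is independent of $V$, then $X(V,Y)\sim\frac12\mathcal N(0,1)+\frac12\mathcal N(D,1)$.*

*Proof.* Let $Z(x)=\Phi(x)-\Phi(x-D)$ and $M(x)=\mathbb E[Y\mid x-D<Y\le x]\in(x-D,x)$. Differentiation gives
$$M'(x)=\frac{(x-M)\phi(x)+(M-x+D)\phi(x-D)}{Z}\ge\frac{\phi(x)}{Z^2}\int_0^Ds\,\phi(x-s)\,ds .$$
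We claim that $M'\ge ce^{-D^2/8}$. Since $M(D-x)=-M(x)$, it suffices to consider $x\le D/2$.

- If $0\le x\le D/2$, the integral is at least $\int_{-1}^0|y|\phi(y)\,dy$. Also $Z\le1$ and $\phi(x)\ge\phi(D/2)$.
- If $x<0$, restricting to $s\le1/(1+|x|)$ bounds the integral below by $c\phi(x)/(1+|x|)^2$. Since $Z\le\Phi(x)\le C\phi(x)/(1+|x|)$, we get $M'\ge c$.

Thus $M$ is an increasing bijection of $\mathbb R$ with a $Ce^{D^2/8}$-Lipschitz inverse. Define
$$X(v,y)=\min\big\{y+D,\ \max\{y,\ M^{-1}(y+v)\}\big\}.$$
The endpoint values follow from $x-D<M(x)<x$.

The event $X(V,Y)\le x$ occurs if $Y\le x-D$ and fails if $Y>x$. For $x-D<Y\le x$, it is the event $V\le M(x)-Y$, whose conditional probability is $\frac12+\frac{M(x)-Y}{2D}$. The second term averages to zero by the definition of $M$. Hence $\mathbb P(X\le x)=\frac12\Phi(x)+\frac12\Phi(x-D)$. ∎

**Lemma S3.** *Let $d_0\ge d+1$. If $J$ is connected by links of length at most $\ell'$, then for large $R$ we have $q_J\in\mathcal P_{L'}$ with $L'=CRe^{\ell'^2R^2/8}$. If $J$ is a singleton, then $q_J\in\mathcal P_1$.*

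*Proof.* For a singleton, use a translation. Otherwise, take a walk in $J$ with $n$ steps along such links that visits every index. We define a map $H(u,y)$ on $[0,1]\times\mathbb R^d$ that follows the walk as $u$ increases.

Each step $i\to j$ occupies an interval of length $\tau=\min_i\pi_i/n$. Write $\mu_j-\mu_i=De$ with $\|e\|=1$. On this interval let $v$ increase affinely from $-D$ to $D$, and put
$$H(u,y)=\mu_i+y+\big(X(v,e^\top y)-e^\top y\big)e .$$
This map starts at $\mu_i+y$ and ends at $\mu_j+y$. For uniform $u$ and standard Gaussian $y$, it contributes $\frac\tau2(\gamma_i+\gamma_j)$ to the law of $H$.

The steps give component $i$ a total weight of at most $n\tau/2<\pi_i/\pi(J)$. Supply the missing weight by inserting, at the first visit to $i$, an interval on which $H=\mu_i+y$. The lengths of all the intervals sum to one. The map $H$ is continuous and piecewise $L'$-Lipschitz, hence $L'$-Lipschitz. Finally, take $G(z)=H(\Phi(z_{d+1}),(z_1,\dots,z_d))$. ∎

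*Proof of Theorem 2.* (a) Let $\chi:[0,1]\to\mathbb R^d$ follow the polygonal path $\mu_1,\dots,\mu_K$. It rests at $\mu_i$ for time $(1-\tau)\pi_i$ and travels at constant speed for the remaining time $\tau$. The generator
$$G(z)=(z_1,\dots,z_d)+\chi(\Phi(z_{d+1})) \tag{7}$$
has Lipschitz constant at most $1+\mathrm{length}(\chi)/(\tau\sqrt{2\pi})$. Its law is $(1-\tau)q+\tau p'$, where $p'$ is a mixture of unit-covariance Gaussians with means of norm at most $CR$. We have $\|S_{p'}-S_q\|\le CR$, so $\mathcal E(p')\le CR^2$ by (2). Since $q\ge\pi_1\gamma_1$, also $\mathrm{KL}(p'\|q)\le CR^2$. Each of TV, KL and $\mathcal E$ is convex in $p$ and vanishes at $q$, which proves (a).

(b) The upper bound is Lemma S3. For the lower bound, take an $\ell$-cluster $J$ with $\ell$ just below $\ell_*$, so that $\Delta(J)\ge\ell_*$. Apply Lemma S1 to $q$ with
$$h_J(x)=\min_{i\in J}\|x-\mu_i\|,\qquad r=\ell_*R/2-1 .$$
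The shell $\{r<h_J<r+1\}$ is at distance at least $r$ from every mean, so its mass is at most $e^{-(\ell_*^2/8+o(1))R^2}$. On the other hand, $q\{h_J\le r\}\to\pi(J)\in(0,1)$. ∎

## S.3 Proof of Theorem 3

Let $\alpha_i=\pi_i\gamma_i/q$, so that $S_q(x)=-x+\sum_i\alpha_i(x)\mu_i$. Let $\delta(x)=\min_i\|x-\mu_i\|$. Limits may be taken along any sequence $R\to\infty$, and inequalities are asserted for large $R$.

**Lemma S4.** *For a nonempty proper subset $J$, we have $\mathcal E(q_J)\le CR^2e^{-\Delta(J)^2R^2/8}$.*

*Proof.* We have $S_q-S_{q_J}=(S_{q_{J^c}}-S_{q_J})\sum_{j\notin J}\alpha_j$, and the first factor has norm at most $CR$. For $i\in J$ and $j\notin J$,
$$\int\gamma_i\alpha_j\le C\int\sqrt{\gamma_i\gamma_j}=Ce^{-\|\mu_i-\mu_j\|^2/8}.$$
Now apply (2). ∎

The next lemma adapts the tightness argument of Gorham and Mackey (2017).

**Lemma S5.** *There is a constant $A_0$ such that $\mathcal E(p_R)\to0$ implies $p_R\{\|x\|\le A_0R\}\ge c/R$.*

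*Proof.* Let $f(x)=-x\int_0^1e^{-t\|x\|^2}dt$. Then
$$\mathcal A_qf=1-e^{-\|x\|^2}+O\big(R/(1+\|x\|)\big).$$
For a suitable $A_0$, this is at least $1/2$ when $\|x\|>A_0R$, and it is at least $-CR$ everywhere. It therefore suffices to show that $\mathbb E_{p_R}\mathcal A_qf\to0$.

For the Fisher divergence this follows from (1). For the IMQ kernel, let $\mathrm{KSD}_t$ be the discrepancy with kernel $k_t$, so that $\mathrm{KSD}=\int\mathrm{KSD}_t\,\nu(t)\,dt$. By (5) and Cauchy-Schwarz,
$$|\mathbb E_{p_R}\mathcal A_qf|\le\int_0^1\sqrt{\frac{d\,\mathrm{KSD}_t}{2t}}\,dt\le\sqrt{\mathrm{KSD}}\,\Big(\int_0^1\frac{d}{2t\nu(t)}\,dt\Big)^{1/2}.$$
The last integral is finite because $\beta>-1$. ∎

**Lemma S6.** *Let $\omega=R^{7/4}$. There is a Schwartz probability density $\eta$ on $\mathbb R^d$ such that:*

1. *$\eta(z)\ge c\omega^d$ for $\|z\|\le1/\omega$, and $\eta(z)\le C\omega^de^{-\omega\|z\|^2}$ for all $z$;*
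2. *for every fixed $A\ge0$, $\ \eta(z)e^{AR\|z\|}\le C\omega^de^{-\frac12\sqrt{\omega\|z\|}}$ for all $z$;*
3. *$\|\eta\|_{\mathcal H}\le e^{C\omega}$ for the IMQ kernel.*

*Proof.* We use a classical infinite product (Ingham, 1934),
$$b(s)=\prod_{n\ge1}\Big(\frac{\sin(s/n^2)}{s/n^2}\Big)^2 .$$
It is the characteristic function of a random variable bounded by $2\sum n^{-2}<4$. It is nonnegative, and positive on $[-1,1]$. Each of its first $\lfloor\sqrt{|s|}/2\rfloor$ factors is at most $1/16$, so $b(s)\le16e^{-\sqrt{|s|}}$. Put
$$\eta(z)=Z_R^{-1}\,\omega^de^{-\omega\|z\|^2}\prod_{j=1}^db(\omega z_j).$$
The normalizing constant $Z_R$ is bounded above and below. Hence $\eta(z)\le C\omega^de^{-\sqrt{\omega\|z\|}-\omega\|z\|^2}$, and property 1 holds.

If $\|z\|\ge AR/\omega$, then $AR\|z\|\le\omega\|z\|^2$. Otherwise, $AR\|z\|\le(AR)^{3/2}\omega^{-1}\sqrt{\omega\|z\|}\le\frac12\sqrt{\omega\|z\|}$. This proves property 2.

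Finally, $\hat\eta(\zeta)$ is $O(\omega^{d/2})$ times an average of the functions $e^{-\|\zeta-\omega\xi\|^2/4\omega}$ with $\|\xi\|\le4\sqrt d$. Property 3 follows from (6) and Jensen's inequality. ∎

The key lemma describes all distributions with exponentially small loss. It makes no Lipschitz assumption.

**Lemma S7.** *Let $\kappa>0$, and suppose that $p=p_R$ satisfies*
$$\limsup R^{-2}\log\mathcal E(p)<-\kappa . \tag{8}$$
*Then there are bounded numbers $w_i=w_i(R)\ge0$ such that:*

*(a) for fixed $A,r>0$, $\ p\{\|x\|\le AR,\ \delta(x)\ge rR\}\le\exp\big(-(\min(r^2/2,\kappa)-o(1))R^2\big)$;*

*(b) if $p\{\|x\|\le AR\}\to1$ for some fixed $A$, then $d_{\rm BL}(p,\sum_iw_i\gamma_i)\to0$;*

*(c) if $\|a_i-a_j\|^2/8<\kappa$, then $w_i/\pi_i-w_j/\pi_j\to0$.*

*Proof.* Put $P=p*\eta$ and $\epsilon=e^{-\kappa R^2}$. Let $\mathcal B=\{\|x\|\le A'R\}$, where $A'$ is an arbitrarily large fixed constant.

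*Step 1: a smoothed Stein identity.* Use the test field $y\mapsto\eta(x-y)e$, where $e$ is a unit vector. We claim that
$$\Big\|\nabla P(x)-\int S_q(y)\,\eta(x-y)\,p(dy)\Big\|\le\frac{P(x)+\epsilon}{\omega}. \tag{9}$$
For the KSD, the left side is at most $e^{C\omega}\mathcal E(p)$ by property 3. For the Fisher divergence, (1) bounds it by
$$\sqrt{C\omega^dP(x)\,\mathcal E(p)}\le P(x)/\omega+C\omega^{d+1}\mathcal E(p).$$
In both cases (9) follows from (8), since $\omega=o(R^2)$.

Suppose $\|x\|\le(A'+1)R$. If $\|x-y\|>R$, property 1 gives
$$\big(\|S_q(x)\|+\|S_q(y)\|\big)\,\eta(x-y)\le\epsilon/\omega . \tag{10}$$
If $\|x-y\|\le R$, then $\|S_q(y)\|\le CR$. Thus $\|\nabla P\|\le CR(P+\epsilon)$ on the ball of radius $(A'+1)R$. For $x,y$ in that ball,
$$P(y)+\epsilon\le e^{CR\|x-y\|}\,(P(x)+\epsilon). \tag{11}$$

*Step 2: a differential inequality.* The Jacobian $\nabla S_q$ is $-I$ plus the covariance of the means under the weights $\alpha_i$. Its norm is therefore at most
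$$T(x)=1+\sum_{i<j}\alpha_i(x)\alpha_j(x)\|\mu_i-\mu_j\|^2\le CR^2 .$$
Since $\|\nabla\log\alpha_i\|\le CR$, we have $T(y)\le e^{CR\|x-y\|}T(x)$, and so
$$\|S_q(y)-S_q(x)\|\le T(x)\,\|x-y\|\,e^{CR\|x-y\|}.$$

Fix $x\in\mathcal B$, and partition space into a grid of cubes of diameter $1/\omega$. If a cube $Q$ contains a point $y_Q$ within distance $R$ of $x$, then property 1 and (11) give
$$p(Q)\le C\omega^{-d}P(y_Q)\le C\omega^{-d}e^{CR\|x-y_Q\|}(P(x)+\epsilon).$$
Summing over these cubes and using property 2,
$$\int_{\|x-y\|\le R}\|S_q(y)-S_q(x)\|\,\eta(x-y)\,p(dy)\le CT(x)(P(x)+\epsilon)\sum_Q\sup_{y\in Q}\|x-y\|e^{-\frac12\sqrt{\omega\|x-y\|}} .$$
The last sum is at most $C/\omega$. Together with (9) and (10), this gives
$$\|\nabla P-S_qP\|\le C\omega^{-1}T\,(P+\epsilon)\quad\text{on }\mathcal B .$$

Put $g=P/q$ and $w_i=\pi_ig(\mu_i)$. Then $\|\nabla g\|\le C\omega^{-1}T(g+\epsilon/q)$. Let $I$ be the segment from $\mu_i$ to $x\in\mathcal B$. Grönwall's inequality for $g+\epsilon/\min_Iq$ yields
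$$|g(x)-g(\mu_i)|\le(e^{\Lambda}-1)\Big(g(\mu_i)+\frac{\epsilon}{\min_Iq}\Big),\qquad\Lambda=\frac C\omega\int_IT . \tag{12}$$

*Step 3: parts (a) and (b).* If $\mu_i$ is a nearest mean to $x$, then $\min_Iq\ge\pi_i\gamma_i(x)\ge\pi_iq(x)$. So (12) gives
$$|P(x)-g(\mu_i)q(x)|\le(e^\Lambda-1)\big(g(\mu_i)q(x)+\epsilon/\pi_i\big). \tag{13}$$

Let $r_0=\frac14\min_{i\ne j}\|a_i-a_j\|$. On the ball $\|x-\mu_i\|\le r_0R$, all $\alpha_j$ with $j\ne i$ are at most $e^{-cR^2}$. There $T\le2$ and $\Lambda\le CR/\omega\to0$. Integrating (13) over this ball and using $\int P=1$ shows that $g(\mu_i)$ is bounded. It also shows that $P-w_i\gamma_i$ tends to zero in $L^1$ on the ball.

For general $x\in\mathcal B$ we have $\Lambda\le CR^3/\omega=o(R^2)$, so (13) gives
$$P(x)\le e^{o(R^2)}\big(e^{-\delta(x)^2/2}+\epsilon\big). \tag{14}$$
By property 2, $\int\|z\|\eta(z)\,dz\le C/\omega$. Hence the $p$-mass of any set is at most twice the $P$-mass of its 1-neighbourhood. Since $\mathcal B$ has polynomial volume, (14) proves (a).

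By (14), the part of $\mathcal B$ outside the $K$ small balls has vanishing $P$-mass. Therefore $\int_{\mathcal B}|P-\sum_iw_i\gamma_i|\to0$. Under the hypothesis of (b), the integral outside $\mathcal B$ also vanishes when $A'>A$. Since $d_{\rm BL}(p,P)\le C/\omega$, part (b) follows.

*Step 4: part (c).* We use induction over the finitely many distances $\|a_i-a_j\|$. Suppose another point $a_l$ lies in the closed ball with diameter $[a_i,a_j]$. Then both $\|a_i-a_l\|$ and $\|a_l-a_j\|$ are strictly smaller than $\|a_i-a_j\|$, and the claim follows from these two pairs.

Otherwise, each point of $[a_i,a_j]$ is strictly closer to its nearer endpoint than to any other $a_l$. By compactness, $\alpha_l\le e^{-cR^2}$ on $I=[\mu_i,\mu_j]$ for all $l\ne i,j$. Let $D=\|\mu_i-\mu_j\|$. At distance $s$ from the midpoint of $I$, we have $\alpha_i\alpha_j\le Ce^{-Ds}$. Thus $\int_IT\le CR$ and $\Lambda\to0$. Moreover, $\min_Iq\ge ce^{-D^2/8}\ge\epsilon$. Now (12) gives $g(\mu_j)-g(\mu_i)\to0$. ∎

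**Lemma S8.** *In the setting of Theorem 3(b), suppose that $p=p_R\in\mathcal P_L$ satisfies (8) with some $\kappa>\ell^2/8$. Then there are $\ell$-clusters $J_R$ such that $d_{\rm BL}(p,q_{J_R})\to0$ and, for large $R$, $\Delta(J_R)^2/8\ge\kappa$.*

*Proof.* Choose $r$ with $\ell<2r<\Delta(J)$ for every $\ell$-cluster $J$. Put $U_J=\{h_J\le rR\}$, where $h_J(x)=\min_{i\in J}\|x-\mu_i\|$. On the shell $\{rR<h_J<rR+1\}$ we have $\delta\ge rR$. Since $\min(r^2/2,\kappa)>\ell^2/8$, Lemmas S1 and S7(a) give
$$\min\big(p(U_J),1-p(U_J)\big)\le e^{-cR^2}\quad\text{for every cluster }J .$$

If every $p(U_J)$ were at most $e^{-cR^2}$, Lemma S7(a) would make $p\{\|x\|\le A_0R\}$ exponentially small. This contradicts Lemma S5. Hence $p(U_{J_R})\ge1-e^{-cR^2}$ for some cluster $J_R$. By splitting into finitely many subsequences, we may assume that $J_R=J$ is constant.

Lemma S7(b) now applies. Testing it against the constant function and against $\min(1,\operatorname{dist}(\cdot,U_J))$ shows that $\sum_{i\in J}w_i\to1$ and that $w_j\to0$ for $j\notin J$. Applying Lemma S7(c) along the links of $J$ gives $w_i/\pi_i\to1/\pi(J)$ for every $i\in J$. Thus $d_{\rm BL}(p,q_J)\to0$.

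Finally, if $\Delta(J)^2/8<\kappa$, Lemma S7(c) would also apply to a closest pair $i\in J$, $j\notin J$. It would give $1/\pi(J)=0$, which is impossible. ∎

*Proof of Theorem 3.* (a) By Theorem 2(b), $q\in\mathcal P_L$ for large $R$. The IMQ KSD vanishes only at $q$, by the result of Gorham and Mackey quoted in Section 2. The same is true of $\mathrm F$, since (1) gives $\mathrm{KSD}\le k(0,0)\,\mathrm F$.

(b) Every link has length strictly less than $\ell$. By Lemma S3, $q_J\in\mathcal P_L$ for each $\ell$-cluster $J$ and large $R$. Lemma S4 then gives the upper bound on the infimum.

If the lower bound failed, then along a subsequence some $p_R\in\mathcal P_L$ would satisfy (8) with $\kappa>\Delta_\ell^2/8$. Lemma S8 would produce a cluster with isolation greater than $\Delta_\ell$, a contradiction.

For the last assertion, choose $\kappa<\Delta_\ell^2/8$ that exceeds $\ell^2/8$ and also exceeds $\Delta(J)^2/8$ for every cluster with $\Delta(J)<\Delta_\ell$. The given $p_R$ satisfy (8), and Lemma S8 completes the proof. ∎

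*Proof of Corollary 4.* All $\ell$-clusters are singletons, and the family generates each $\gamma_i$. By Lemma S4 and Theorem 3(b), its optimal loss is within a factor $e^{o(R^2)}$ of the infimum over $\mathcal P_L$. The last assertion of Theorem 3(b) therefore applies. ∎

## S.4 Proof of Proposition 5

Adjacent means are at distance $D=30\sin(\pi/8)\in(11.48,11.481)$. Use (7) with a path of length $7D$ and $\tau=0.033$. Its Lipschitz constant is less than $975$, which proves the first claim.

For the second claim, we use the standard device of applying the Poincaré inequality to each mixture component. Suppose $\mathrm F=\mathrm F(p\|q)<\infty$. By (1) and the Riesz representation theorem, $\nabla p=(S_q-v)p$ in the sense of distributions, for some $v$ with $\mathbb E_p\|v\|^2\le\mathrm F$. Hence $p$ has a $W^{1,1}_{\rm loc}$ density, and $g=\sqrt{p/q}$ satisfies $4\,\mathbb E_q\|\nabla g\|^2\le\mathrm F$.

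Let $g_i=\mathbb E_{\gamma_i}g$, so that $\sum_i\pi_ig_i^2\le1$. The Gaussian Poincaré inequality gives $\sum_i\pi_i\mathbb E_{\gamma_i}(g-g_i)^2\le\mathrm F/4$. By Minkowski's inequality, every measurable set $\Sigma$ satisfies
$$\sqrt{p(\Sigma)}\le\max_i\sqrt{\gamma_i(\Sigma)}+\tfrac12\sqrt{\mathrm F}. \tag{15}$$

The bound $\Phi(-s)\le\phi(s)/s$ gives $\Phi(-5.74)<4.9\cdot10^{-9}$ and $\Phi(-5.24)<8.4\cdot10^{-8}$. For equal weights, $\gamma_1\alpha_j\le\min(\gamma_1,\gamma_j)$. So (2) and Jensen's inequality yield
$$\mathrm F(\gamma_1\|q)\le\sum_{j\ne1}2\|\mu_j-\mu_1\|^2\,\Phi\big(-\|\mu_j-\mu_1\|/2\big)<2.6\cdot10^{-6}.$$
Here the two neighbours contribute less than $2.59\cdot10^{-6}$, and the other five components contribute less than $10^{-20}$.

Now let $p\in\mathcal P_{1000}$ satisfy $\mathrm F(p\|q)\le\mathrm F(\gamma_1\|q)$. Four lines through the origin bisect the gaps between adjacent means, and each is at distance more than $5.74$ from every mean. For the strip $\Sigma$ of width one centred on such a line, (15) gives
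$$p(\Sigma)\le\Big(\sqrt{8.4\cdot10^{-8}}+\tfrac12\sqrt{2.6\cdot10^{-6}}\Big)^2<1.21\cdot10^{-6}.$$
By Lemma S1, one side of the line has mass less than $1255\cdot1.21\cdot10^{-6}<0.0016$. The intersection of the four heavier half-planes therefore has mass greater than $0.99$. Being nonempty, it is one of the eight sectors cut out by the lines, and by symmetry its target probability is $1/8$. ∎
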